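\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tY}{\widetilde Y}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\score}{\operatorname{sc}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A General Duality between Information Loss\\ and Matchability in Shuffled Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffling the vertex labels of one of two correlated graphs destroys part of their mutual information. We determine how much survives, and which labels can be recovered, for every edge-independent model and every distribution of the shuffle. Edge probabilities, weights and correlations may vary arbitrarily from pair to pair. The surviving information is the expected maximum, over vertex sets $S$, of the information in the aligned subgraphs on $S$ minus the cost of describing the labels of $S$. The posterior entropy of the labels of any set is the amount by which this maximum drops when $S$ is forced to contain that set. Both formulas have a universal error $O(n\log^{2/3}n)$, against a natural scale of $n\log n$. They remain correct to leading order when the edges depend on each other, and the shuffle on the edges, through $o(n\log n)$ nats. For two broad families of models we show that a penalized form of graph matching attains the resulting limit. Consequences include Lyzinski's information loss conjecture with its sharp constant, and sharp results for partly correct labels, latent position graphs and sparse graphs with given degrees. We also show that no robust statistic can detect the correlation unless a positive fraction of the vertices can be matched.
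\end{abstract}

\section{Introduction}

Joint analysis of two networks on the same population usually begins by pairing their vertices. In connectomics or social network analysis this pairing is rarely perfect, and it is rarely a uniformly random permutation either. Some labels are right, some are confused only with similar labels, and which labels go wrong may depend on the networks. The networks themselves have uneven degrees, uneven correlation and dependent edges.

How much of the information shared by two such graphs survives the labeling errors, and what does this have to do with our ability to correct them? Lyzinski \cite{Lyz} posed this question and proposed a duality as its answer. For a dense $\rho$-correlated stochastic blockmodel under a uniform shuffle, he proved that if $\rho\gg\sqrt{\log n/n}$, then the graphs can be matched and almost all of the information survives. He conjectured that a constant fraction is lost if $\rho\ll\sqrt{\log n/n}$. He also asked about nonuniform shuffles, well-chosen seeds, heterogeneous edge probabilities and dependent edges.

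Sharp recovery results have since been obtained one model at a time. Wu, Xu and Yu \cite{WXY} found an all-or-nothing transition for Gaussian and dense Erd\H os--R\'enyi graphs by computing the mutual information; see also \cite{Gan}. For sparse Erd\H os--R\'enyi graphs, Ding and Du \cite{DD} and Du \cite{Du}, following \cite{GML}, tied recovery to the dense subgraphs of the intersection graph. Gaussian graphs with vertex attributes are treated in \cite{YG}. For inhomogeneous models, R\'acz and Sridhar \cite{RS} give sufficient conditions for matching, and Vassaux \cite{Vas} develops a framework for the sparse case whose main theorem is a lower bound on the recoverable set. We know of no earlier sharp result that allows an arbitrary heterogeneous model or an arbitrary shuffle.

Here we prove the duality in a form that allows both (Theorem \ref{thm:main}). One way to extract information from a shuffled pair is to pay for the labels of a set of vertices and then compare the two subgraphs on that set. We show that, to leading order, there is no other way: \emph{the information that survives a shuffle is carried by the vertices whose labels can be recovered.} The proof makes no second moment computation. Its main step (Theorem \ref{thm:spread}) is an erasure argument showing that entries whose positions cannot be guessed carry almost no information. We then analyze a matching procedure (Theorem \ref{thm:match}), work out the models raised in \cite{Lyz} (Section \ref{S:models}), and turn to inference (Section \ref{S:inference}).

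\medskip
\noindent{\bf Note:} Logarithms are natural and $n\ge2$. We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy, and $P_{U|W}$ for a conditional law. All random variables take finitely many values. Estimators may use the joint law of the model.

\section{Background and Definitions}

\subsection{Correlated graphs}

Let $V=[n]$. A \emph{graph} is an array $x=(x_e)$ indexed by the pairs $e\in\binom V2$, with entries in a finite alphabet of any size. It is \emph{simple} if the alphabet is $\{0,1\}$.

\begin{defn}
An \emph{edge-independent model} is a product law $\sP=\bigotimes_e\sP_e$ for a pair of graphs $(X,Y)$, where $\sP_e$ is any law for $(X_e,Y_e)$. We write $p_e$ and $q_e$ for the marginals of $\sP_e$, and
\[
\ell_e(x,y)=\frac{\sP_e(x,y)}{p_e(x)q_e(y)},\qquad\text{with }0/0=0 .
\]
For simple graphs, $\rho_e$ is the correlation of $X_e$ and $Y_e$ under $\sP_e$ (zero if either is constant).
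\end{defn}

The $\rho$-SBM of \cite{Lyz} is the case in which $\rho_e=\rho$ and $p_e=q_e$ is Bernoulli$(\Lambda_{b(i),b(j)})$ for $e=\{i,j\}$. Here $b:V\to[K]$ assigns blocks and $\Lambda$ is a symmetric $K\times K$ matrix.

\subsection{Arbitrarily shuffled graphs}

Throughout, $(X,Y)$ is a pair of random graphs and $\sigma$ is a random permutation of $V$, with \emph{any} joint law. We observe $X$ and the shuffled graph $\tY$, defined by $\tY_{\sigma(e)}=Y_e$. We fix an edge-independent model $\sP$ as a reference and measure our distance from it.

\begin{defn}
The \emph{dependence} $\kappa$ and the \emph{error scale} $\Delta$ are
\[
\kappa=\e\,D\big(P_{X,Y|\sigma}\,\big\|\,\sP\big),\qquad
\Delta=(n+\kappa)^{1/3}\big(n+\kappa+H(\sigma)\big)^{2/3}.
\]
We always assume $\kappa<\infty$.
\end{defn}

Thus $\kappa=0$ means that $(X,Y)\sim\sP$ and that $\sigma$ is independent of the graphs; it places no restriction on the law of $\sigma$. Since $H(\sigma)\le n\log n$, we have $\Delta=O(n\log^{2/3}n)$ if $\kappa=O(n)$, and $\Delta=o(n\log n)$ if $\kappa=o(n\log n)$.

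\subsection{Partial matchings and recoverability}

A \emph{partial matching} is an injection $\alpha:S\to V$ with $S\subseteq V$. We write $\sigma\supseteq\alpha$ if $\sigma$ extends $\alpha$. The restriction of $\sigma$ to $S$ is the partial matching $\sigma_S$; in particular, $\sigma_S$ determines $S$. A \emph{random set} is a subset of $V$ that may depend on $(X,Y,\sigma)$ in any way.

\begin{defn}
The \emph{cost} and the \emph{score} of $\alpha:S\to V$ are
\[
c(\alpha)=-\log\p(\sigma\supseteq\alpha\mid\tY),\qquad
\score(\alpha)=\sum_{e\subseteq S}\log\ell_e\big(X_e,\tY_{\alpha(e)}\big)-c(\alpha).
\]
The \emph{net information} of $S$ is $F(S)=\score(\sigma_S)=\imath(S)-h(S)$, where
\[
\imath(S)=\sum_{e\subseteq S}\log\ell_e(X_e,Y_e),\qquad h(S)=c(\sigma_S).
\]
The \emph{deficit} of a random set $T$ is $\e[\max_SF(S)-F(T)]$. We call $T$ \emph{near-optimal} if its deficit is $o(n\log n)$.
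\end{defn}

The term $\imath(S)$ is an explicit sum over the correctly aligned graphs. The term $h(S)$ involves only one graph. If $\sigma$ is uniform and independent of $\tY$, then $h(S)=|S|\log n+O(n)$.

\begin{defn}
A random set $A$ is \emph{recoverable} if $H(\sigma_A\mid X,\tY)=o(n\log n)$.
\end{defn}

The set $A$ of vertices that an estimator matches correctly is always recoverable, because $H(\sigma_A\mid X,\tY)\le n\log2$. The following proposition, proved in Section \ref{A:lists}, gives the exact operational meaning of the definition.

\begin{proposition}\label{prop:lists}
A random set $A$ is recoverable if and only if the following is possible. Given $(X,\tY)$ and the labels of $o(n)$ independent uniformly sampled vertices, one assigns to each vertex a list of $n^{o(1)}$ labels, and the expected number of $i\in A$ whose list omits $\sigma(i)$ is $o(n)$.
\end{proposition}

\section{Information loss and graph matching}

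\subsection{The surviving information and the recoverable sets}

We can now state the main result. Its proof is in Section \ref{A:main}.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following hold for every joint law of $(X,Y,\sigma)$ and every reference model $\sP$.
\begin{itemize}
\item[i.] $\displaystyle\Big|\,I(X;\tY)-\e\max_{S\subseteq V}F(S)\Big|\le C\Delta$.
\item[ii.] For every random set $A$,
\[
\Big|\,H(\sigma_A\mid X,\tY)-\e\Big[\max_{S\subseteq V}F(S)-\max_{S\supseteq A}F(S)\Big]\Big|\le C\Delta .
\]
\end{itemize}
In particular, if $\kappa=o(n\log n)$, then a random set is recoverable if and only if it is contained in a near-optimal set.
\end{theorem}

One optimization problem therefore governs both sides of the duality. Its value is the surviving information, and its near-maximizers determine what can be recovered. When $\kappa=0$, part i can be written as
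\[
I(X;Y)-I(X;\tY)=\e\min_{S\subseteq V}\Big\{h(S)+\sum_{e\not\subseteq S}\log\ell_e(X_e,Y_e)\Big\}+O(n\log^{2/3}n).
\]
We lose the cost of the labels in $S$, and we lose everything on the pairs not contained in $S$. The error is uniform, however large $I(X;Y)$ may be.

Side information $W$, such as seeds or vertex attributes, is covered by applying the theorem conditionally on $W$. The errors can be averaged because $\Delta$ is concave in $(\kappa,H(\sigma))$.

\begin{remark}
The closest earlier statement is due to Du \cite[Section 1.2]{Du}. Let $X$ and $Y$ be subsampled at rate $s$ from an Erd\H os--R\'enyi graph with $p=n^{-a}$ and $nps^2=O(1)$, and let $\sigma$ be uniform. Then $F(S)$ is, to leading order, $(a\,m(S)-|S|)\log n$, where $m(S)$ counts the common edges in $S$. Du observes that the maximum of this function gives a lower bound on the partition function. He uses the supposition that this bound is tight as a heuristic, and proves his recovery theorem by arguments specific to the model. Theorem \ref{thm:main} shows that such a bound is tight in general. Variational formulas over subgraphs also arise for planted subgraphs \cite{LPRZ}.
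\end{remark}

\begin{remark}
The leading order formula can fail when $\kappa$ is of order $n\log n$. Let $X=Y$ be a uniformly random disjoint union of $n/4$ copies of $K_4$, and let $\sigma$ be uniform and independent. Under $\sP$ let $X_e=Y_e$ be Bernoulli$(1/n)$. Then $\kappa=O(n\log n)$ and $I(X;\tY)=0$, whereas $F(V)=\frac12n\log n+O(n)$.
\end{remark}

\subsubsection{Shuffling without graph structure}

The upper bound in Theorem \ref{thm:main} rests on a statement about shuffled sequences, proved in Section \ref{A:spread}. For a product law $\sP$ with first marginal $p=\bigotimes_ep_e$, and any random variable $U$, put
\[
\cD(X\mid U)=\e\,D(P_{X|U}\|p)=I(X;U)+D(P_X\|p).
\]

\begin{theorem}\label{thm:spread}
Let $(X_e,Y_e)_{e\in\mathcal I}$ be random variables and let $\phi:\mathcal I\to\mathcal J$ be a random bijection between finite sets. Put $\tY_{\phi(e)}=Y_e$ and $\kappa=\e D(P_{X,Y|\phi}\|\bigotimes_e\sP_e)$. Suppose that $0<\eps\le1/34$ and that, almost surely,
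\begin{equation}\label{eq:spread}
\p\big(\phi(e)=j\mid X,\tY\big)\le\eps^3\qquad\text{for all }e\in\mathcal I,\ j\in\mathcal J.
\end{equation}
Then $I(X;\tY)\le\cD(X\mid\tY)\le34\,\eps H(\phi)+18\,\kappa/\eps^2$.
\end{theorem}

The idea is easiest to see when $\kappa=0$. Erase each entry of $\tY$ with probability $\eps$. If the partner of $X_e$ is erased, then $X_e$ is independent of what remains. By \eqref{eq:spread}, the partner has so many plausible positions that the data hardly indicate whether it was erased. Hence $X_e$ is nearly independent of what remains in either case. The conclusion resembles privacy amplification by shuffling \cite{FMT,SCW}, but here neither uniformity of the shuffle nor similarity of the marginals is assumed.

Graph structure enters Theorem \ref{thm:main} through one fact. The pairs whose positions can be guessed are covered by a set of vertices, and naming a set of vertices costs only $n$ bits.

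\subsection{Graph matching: attaining the limit}

By Theorem \ref{thm:main}, when $\kappa=o(n\log n)$ an estimator can be correct only on a subset of a near-optimal set. For two families of simple graphs we show that maximizing the score is correct on an entire near-optimal set, with no seeds and no lists. This is likelihood-weighted graph matching with a charge for each vertex matched. The proof is in Section \ref{A:match}.

We call $\sigma$ \emph{uniform within classes} if it is uniform among the permutations that preserve each class of a fixed partition of $V$. We then write $n_i$ for the size of the class of $i$. One class gives the uniform shuffle, and singleton classes are seeds.

\begin{theorem}\label{thm:match}
Let the graphs be simple. For a partial matching $\hat\alpha$, let $\widehat T=\{i:\hat\alpha(i)=\sigma(i)\}$. The following hold with a universal constant $C$.
\begin{itemize}
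\item[i.] Let $\sigma$ be arbitrary, and suppose $\eta\le q_e(1)\le1-\eta$ for all $e$, where $\eta>0$. If $\hat\alpha$ maximizes $\score(\alpha)$, then $\widehat T$ has deficit at most
\[
C\Big(n\log\frac1\eta+\kappa+\frac1\eta\Big[(n\log n+\kappa)\sum_e\rho_e^4\Big]^{1/2}\Big).
\]
\item[ii.] Let $\sP$ be arbitrary, and suppose $\sigma$ is uniform within classes. If $\hat\alpha$ maximizes
\[
\score_1(\alpha)=\sum_{e\subseteq S}\log\ell_e\big(X_e,\tY_{\alpha(e)}\big)-\sum_{i\in S}\log n_i
\]
over all class-preserving $\alpha:S\to V$, then $\widehat T$ has deficit at most $C\big(n+\kappa+I(\sigma;\tY)\big)$.
\end{itemize}
\end{theorem}

In the critical regime $\rho_e^2=O(\log n/n)$, the sum in part i is only $O(\log^2n)$. In part ii, if the marginals $q_e$ form a blockmodel with $K$ blocks, then $I(\sigma;\tY)\le\kappa+n\log K$ (Lemma \ref{lem:cost}). This holds at every density and for arbitrary correlations $\rho_e$.

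\section{Phase transitions in particular models}\label{S:models}

The results of this section are proved in Section \ref{A:models}. In the dense models we write
\[
\rho^2=4\lambda\,\frac{\log n}{n}.
\]
Numbers of correctly matched vertices are understood in expectation.

\subsection{Stochastic blockmodels}

\begin{corollary}\label{cor:sbm}
Let $(X,Y)$ be a $\rho$-SBM with $K$ and $\Lambda\in(0,1)^{K\times K}$ fixed.
\begin{itemize}
\item[i.] Let $\lambda=O(1)$, and let $\sigma$ be independent of the graphs, with any law $\mu$. Then
\[
I(X;\tY)=\e\max_{S}\Big\{\frac{\rho^2|S|^2}{4}+\log\mu\{\tau:\tau_S=\sigma_S\}\Big\}+O(n\log^{2/3}n).
\]
\item[ii.] If $\sigma$ is uniform and independent of the graphs, then for every sequence $\rho\in(0,1]$,
\[
\frac{I(X;Y)-I(X;\tY)}{I(X;Y)}=\min\Big\{1,\frac1\lambda\Big\}+o(1).
\]
\item[iii.] Fix $\lambda>0$ and $\theta\in[0,1)$. Choose a set $U$ of $\lfloor\theta n\rfloor$ vertices by any rule, which may inspect $(X,Y)$. Leave their labels intact and shuffle the rest uniformly. Then
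\[
I(X;\tY)=\max\{\lambda\theta^2,\ \lambda-1+\theta\}\,n\log n+O(n\log^{2/3}n).
\]
If $\lambda<1/(1+\theta)$, every estimator matches $o(n)$ vertices outside $U$, even if it is told $U$. If $\lambda>1/(1+\theta)$, the maximizer of the score matches $n-o(n)$ vertices without being told $U$.
\end{itemize}
\end{corollary}

Part ii proves the conjecture of \cite[Section 3.2]{Lyz}, and shows that below the threshold asymptotically all of the information is lost. For $K=1$ this is essentially contained in \cite{WXY}. Part iii shows that, to leading order, well-chosen seeds are no better than random seeds in this model. It also shows that correct labels in unknown locations are as useful as seeds.

\subsection{Heterogeneous edge probabilities}

When a graph partly identifies its own vertices, labels are cheaper and the threshold moves.

\begin{corollary}\label{cor:latent}
Let $w:[0,1]^2\to(0,1)$ be symmetric and Lipschitz. Suppose that $d(x)=\int_0^1w(x,y)\,dy$ satisfies $|d(x)-d(x')|\ge c_0|x-x'|$ for some $c_0>0$. Let $(X,Y)$ be edge-independent, with edge probabilities $w(i/n,j/n)$ in both graphs and correlation $\rho$. Let $\sigma$ be uniform and independent, and fix $\lambda>0$. Then
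\[
I(X;\tY)=\big(\lambda-\tfrac12\big)_+\,n\log n+O(n\log^{2/3}n).
\]
If $\lambda<1/2$, every estimator matches $o(n)$ vertices. If $\lambda>1/2$, the maximizer of the score matches $n-o(n)$ vertices.
\end{corollary}

An example is the random dot product graph with $w(x,y)=(1+x)(1+y)/5$. Its threshold $n\rho^2=2\log n$ is half that of every fixed blockmodel approximating it.

\subsection{Sparse graphs with dependent edges}

\begin{corollary}\label{cor:sparse}
Let $G$ be any random simple graph whose expected number of edges is $m=O(n)$ and whose entropy is at least $m\log n-O(n)$. Form $X$ and $Y$ by independently keeping each edge of $G$ with a fixed probability $s\in(0,1]$. Let $\sigma$ be uniform and independent. Then, up to errors $O(n\log^{2/3}n)$,
\begin{align*}
I(X;\tY)&=\log n\cdot\e\sum_{Q}\big(|E(Q)|-|V(Q)|\big)_+,\\
H(\sigma_A\mid X,\tY)&=\log n\cdot\e\,\#\{Q:\ Q\text{ is a tree that meets }A\}
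\end{align*}
for every random set $A$, where $Q$ runs over the components of the intersection graph $X\cap Y$. The hypothesis holds if $G$ is uniform among the graphs with given degrees $d_i$, where $\sum_id_i=\Theta(n)$ and $\sum_id_i^2=O(n)$.
\end{corollary}

This includes bounded degree sequences and power laws with finite variance. For Erd\H os--R\'enyi graphs, the obstruction posed by tree components was found in \cite{GML}.

\section{The effect on subsequent inference}\label{S:inference}

Shuffling reduces the power of paired tests, and matching can restore it \cite{Lyz,SL}. Could some other procedure exploit the correlation when matching is impossible? The erasure argument shows that a robust one cannot. To \emph{rewire} a vertex in one of the graphs is to change arbitrarily the entries at the pairs containing it.

\begin{theorem}\label{thm:robust}
Let $\kappa=0$, with $\sP$ and the law of $\sigma$ arbitrary. Let $\omega$ be the largest expected fraction of vertices that an estimator of $\sigma$ can match correctly, and let $X'$ be an independent copy of $X$. If a real statistic $g$ changes by at most $1$ when one vertex is rewired, then
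\[
\big|\e\,g(X,\tY)-\e\,g(X',\tY)\big|\le3\,\omega^{1/3}n .
\]
\end{theorem}

The proof is in Section \ref{A:robust}. As an application, consider testing $(X,\tY)$ against the independent pair $(X',\tY)$. Suppose that under each hypothesis, with probability at least $0.9$, a test is correct however an adversary rewires up to $\gamma n$ vertices. Let $g$ be the number of rewirings needed to make the test declare independence, truncated at $\gamma n$. The two expectations differ by at least $0.8\gamma n$, so $\omega\ge(\gamma/4)^3$. Robust detection of correlation thus implies partial matching in every edge-independent model.

\section{Discussion and future work}

Theorem \ref{thm:main} reduces information loss and recoverability to a maximization over vertex sets. Three limitations remain. First, the error $\Delta$ is too coarse to decide whether \emph{every} vertex can be matched, which is the notion of matchability used in \cite{Lyz}. We do not know whether the error can be lowered to $O(n)$ when $\kappa=0$.

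Second, outside the two families of Theorem \ref{thm:match}, recovery is in the sense of Proposition \ref{prop:lists}. Some such relaxation is needed to cover all near-optimal sets. For independent Erd\H os--R\'enyi graphs under a random cyclic shift, $V$ is near-optimal, yet no label can be guessed without a seed. It remains open whether, for simple graphs, \emph{some} near-optimal set can always be matched without seeds or lists.

Third, the results are information theoretic. We make no claim that the score can be maximized efficiently.

\appendix
\section{Proofs and supporting results}

We use two standard facts repeatedly. By the chain rule, the expected relative entropy of any part of $(X,Y)$, given $\sigma$ and any other part, from its counterpart under $\sP$ is at most $\kappa$. Also, for laws $\mu,\nu$ and a function $Z\ge0$,
\begin{equation}\label{eq:dv}
\e_\mu\log Z\le D(\mu\|\nu)+\log\e_\nu Z .
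\end{equation}
For random set functions we put $\|F-F_0\|=\e\max_S|F(S)-F_0(S)|$. Replacing $F$ by $F_0$ changes the formulas of Theorem \ref{thm:main}, and any deficit, by at most $2\|F-F_0\|$.

For a random variable $Z$, let $h_Z(S)$ be $-\log\p(\sigma\supseteq\alpha\mid Z)$ evaluated at $\alpha=\sigma_S$. Thus $h=h_{\tY}$.

\begin{lemma}\label{lem:cost}
\begin{itemize}
\item[a.] For every random set $S$, $\ \e h_Z(S)\le H(\sigma_S\mid Z)\le\e h_Z(S)+n\log2$.
\item[b.] $\|h-h_Z\|\le H(Z\mid\tY)+I(\sigma;\tY\mid Z)+3n\log2$.
\item[c.] If, given $Z$, the images of the classes of a partition are fixed and $\sigma$ is otherwise uniform, then $|h_Z(S)-\sum_{i\in S}\log n_i|\le n$ for all $S$.
\item[d.] If $q_{\{i,j\}}$ depends only on the blocks of $i$ and $j$, among $K$ blocks, then $I(\sigma;\tY)\le\kappa+n\log K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The event $\sigma_S=\alpha$ implies $\sigma\supseteq\alpha$, which gives the first inequality. The function $\alpha\mapsto2^{-n}\p(\sigma\supseteq\alpha\mid Z)$ is a probability distribution on partial matchings, so Gibbs' inequality gives the second.

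(b) For every random set $S$,
\[
-H(Z\mid\tY)\le H(\sigma_S\mid Z)-H(\sigma_S\mid\tY)\le I(\sigma,S;\tY\mid Z)\le I(\sigma;\tY\mid Z)+n\log2 .
\]
Apply this and (a) to a maximizer of $h-h_Z$ and to a maximizer of $h_Z-h$. Both maxima are nonnegative, as $S=\emptyset$ shows, so their sum bounds $\max_S|h-h_Z|$.

(c) Use $(m/e)^k\le m(m-1)\cdots(m-k+1)\le m^k$ in each class.

(d) Let $\nu$ be the uniform mixture of the blockmodel laws over all $K^n$ block assignments. For each value of $\sigma$, it is at least $K^{-n}$ times the shuffled law $\bigotimes_eq_e$. Hence $I(\sigma;\tY)\le\e D(P_{\tY|\sigma}\|\nu)\le\kappa+n\log K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lists}}\label{A:lists}

Suppose there are $k$ seeds, the lists have size at most $L$, and $m$ vertices of $A$ are missed on average. The sampled vertices are independent of everything else, so we may condition on them. We can describe $\sigma_A$ by the labels of the seeds, one of $L+2$ symbols per vertex (a list position, ``missed'' or ``not in $A$''), and the missed labels. So $H(\sigma_A\mid X,\tY)\le(k+m)\log n+n\log(L+2)$, which proves one direction.

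The other direction is a pinning argument, as in \cite{Mon}. Choose positive $\gamma\to0$ with $H(\sigma_A\mid X,\tY)\le\gamma^3n\log n$. Let $u_1,u_2,\dots$ be independent uniform vertices and put $Z_t=(u_t,\sigma(u_t))$. By the chain rule there is $k\le\gamma n$ such that, with $W=(X,\tY,Z_1,\dots,Z_k)$,
\[
\frac1n\sum_iI\big(\sigma_A;\sigma(i)\mid W\big)=I(\sigma_A;Z_{k+1}\mid W)\le\gamma^2\log n .
\]
The $i$th term is the mean of $D(P_{\sigma(i)|W,\sigma_A}\|P_{\sigma(i)|W})$. When $i\in A$, this divergence equals $-\log P_{\sigma(i)|W}(\sigma(i))$. List for each $i$ the labels whose probability given $W$ is at least $n^{-\gamma}$. The lists have size at most $n^\gamma$, and by Markov's inequality they miss at most $\gamma n$ vertices of $A$ on average.\qed

\subsection{Proof of Theorem \ref{thm:spread}}\label{A:spread}

Assume $\kappa<\infty$, and write $\cD=\cD(X\mid\tY)$ and $H=H(\phi)$. Let $R\subseteq\mathcal J$ contain each index independently with probability $\eps$, independently of everything else. Put $U=(R,\tY_{R^c})$. We will show that
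\begin{align}
\cD-\cD(X\mid U)&\le\eps(\cD+H)+\kappa,\label{eq:step1}\\
\cD(X\mid U)&\le16\eps(\cD+H)+8\kappa/\eps^2.\label{eq:step2}
\end{align}
Adding these and using $17\eps\le1/2$ proves the theorem. Order $\mathcal I$ and $\mathcal J$ arbitrarily.

\medskip\noindent\emph{Step 1: the cost of erasing.}
Put $\Xi=(X,\phi)$. The left side of \eqref{eq:step1} is
\[
I(X;\tY\mid U)\le H(\tY\mid U)-H(\tY\mid U,\Xi).
\]
By the chain rule, $H(\tY\mid U)\le\sum_j\p(j\in R)H(\tY_j\mid\tY_{<j})=\eps H(\tY)$. Among product laws, the product of the marginals of a law minimizes the relative entropy from it. Since $\sP_{Y|X}$ is a product law,
\[
\sum_jH(\tY_j\mid\Xi)-H(\tY\mid\Xi)\le\e D(P_{Y|X,\phi}\|\sP_{Y|X})\le\kappa .
\]
Therefore
\[
H(\tY\mid U,\Xi)\ge H(\tY\mid\Xi)-(1-\eps)\sum_jH(\tY_j\mid\Xi)\ge\eps H(\tY\mid\Xi)-\kappa .
\]
So $I(X;\tY\mid U)\le\eps I(\Xi;\tY)+\kappa$. As $I(\Xi;\tY)\le\cD+H$, this proves \eqref{eq:step1}.

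\medskip\noindent\emph{Step 2: two convex functions.}
Let $\Phi(u)=u\log u-u+1$ for $u\ge0$, so that $D(\mu\|\nu)=\sum_x\nu(x)\Phi(\mu(x)/\nu(x))$. Let $\Psi(v)=|v|\log(1+|v|)$. Then $\Psi$ is convex, $t\mapsto\Psi(\sqrt t)$ is concave and increasing, $\Psi(v)\le v^2$, and $\Psi(tv)\le\max(t,t^2)\Psi(v)$ for $t\ge0$. In particular $\Psi(v+v')\le2\Psi(v)+2\Psi(v')$. Moreover
\begin{equation}\label{eq:phipsi}
\tfrac12\Psi(u-1)\le\Phi(u)\le2\Psi(u-1),\qquad\frac{(u-1)^2}{u+1}\le2\Phi(u).
\end{equation}
For $u=1+v\ge1$, the first pair of bounds follows from $2v/(2+v)\le\log(1+v)\le v$. For $u=1-v\le1$, both $\Phi(u)$ and $\Psi(v)$ lie in $[v^2/2,v^2]$. The last bound follows from Taylor's theorem and $\Phi''(u)=1/u$.

\medskip\noindent\emph{Step 3: one coordinate.}
Fix $e$ and a symbol $x$ with $p_e(x)>0$. Write $\mathcal F=(X_{<e},\tY)$ and $\mathcal G=(X_{<e},U)$, and define
\begin{gather*}
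w_j=\p(\phi(e)=j\mid\mathcal F),\qquad
f_j=\frac{\p(X_e=x\mid\mathcal F,\phi(e)=j)}{p_e(x)},\qquad \bar f=\sum_jw_jf_j,\\
a=\frac{\p(X_e=x\mid\mathcal G)}{p_e(x)},\qquad
b=\p(\phi(e)\in R\mid\mathcal G),\qquad
r=\frac{\p(X_e=x\mid\mathcal G,\phi(e)\in R)}{p_e(x)} .
\end{gather*}
Ratios conditioned on null events are set to $1$. Let
\[
\zeta=\sum_jw_j(f_j-1)\Big(1-\frac{\one\{j\in R\}}{\eps}\Big).
\]
Since $R$ is independent of $(X,Y,\phi)$ and $\mathcal G$ is a function of $(\mathcal F,R)$, the tower property gives
\[
a-1=\frac b\eps(r-1)+\e[\zeta\mid\mathcal G].
\]
By Step 2 and Jensen's inequality,
\begin{equation}\label{eq:split}
\e\,\Phi(a)\le\frac8{\eps^2}\,\e[b\,\Phi(r)]+4\,\e\,\Psi(\zeta).
\end{equation}

We bound the last term. Hypothesis \eqref{eq:spread} gives $w_jf_j\le\eps^3\bar f$ and $w_j\le\eps^3$. Put
\[
M=\sum_jw_j\Phi(f_j),\qquad Q=\sum_jw_j\frac{(f_j-1)^2}{f_j+1}\le\min\{2M,\ \bar f+1\}.
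\]
Given $\mathcal F$, the terms of $\zeta$ are independent and centered. Hence
\[
v:=\e[\zeta^2\mid\mathcal F]\le\frac1\eps\sum_jw_j^2(f_j-1)^2\le\eps^2(\bar f+1)Q .
\]
If $\bar f\le3$, then $\Psi(\sqrt v)\le v\le8\eps^2M\le4\eps M$. If $\bar f>3$, then $\sqrt v\le\eps(\bar f+1)\le2\eps(\bar f-1)$, so
\[
\Psi(\sqrt v)\le2\eps\Psi(\bar f-1)\le4\eps\Phi(\bar f)\le4\eps M .
\]
By concavity, $\e[\Psi(\zeta)\mid\mathcal F]\le\Psi(\sqrt v)\le4\eps M$ in both cases. So \eqref{eq:split} becomes
\begin{equation}\label{eq:one}
\e\,\Phi(a)\le\frac8{\eps^2}\,\e[b\,\Phi(r)]+16\eps\,\e M .
\end{equation}

\medskip\noindent\emph{Step 4: summing.}
Multiply \eqref{eq:one} by $p_e(x)$ and sum over $x$ and $e$. By the chain rule, the left side sums to $\cD(X\mid U)$. Further conditioning can only increase an expected divergence from $p_e$, so the terms $\e M$ sum to
\[
\sum_e\e D\big(P_{X_e|X_{<e},\tY,\phi(e)}\|p_e\big)\le\cD(X\mid\tY,\phi)=\cD+I(X;\phi\mid\tY)\le\cD+H .
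\]
For the same reason, the terms $\e[b\,\Phi(r)]$ sum to at most
\begin{equation}\label{eq:erased}
\e\sum_{e:\,\phi(e)\in R}D\big(P_{X_e|X_{<e},U,\phi}\|p_e\big).
\end{equation}
Given $(R,\phi)$, the variable $U$ reveals exactly $Y_N$, where $N=\phi^{-1}(R^c)$. Under $\sP$, the law of $X_e$ given $(X_{<e},Y_N)$ is $p_e$ for every $e\notin N$. Thus the terms of \eqref{eq:erased} are among the nonnegative terms in the chain rule expansion of $\e D(P_{Y_N,X|\phi,R}\|\sP_{Y_N,X})$. This is at most $\kappa$, which proves \eqref{eq:step2}.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{A:main}

We first show how to reveal enough labels that the others become unpredictable. The construction is the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW}.

\begin{lemma}\label{lem:partition}
For every random set $A$ and $\delta\in(0,1)$ there is a random set $S\supseteq A$ such that $B=(A,\sigma_S)$ satisfies:
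\begin{itemize}
\item[a.] $\p(\sigma(i)=j\mid X,\tY,B)\le\delta$ for all $i\notin S$ and all $j$;
\item[b.] $H(B\mid X,\tY)\le H(\sigma_A\mid X,\tY)+n\log(1/\delta)+1$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $(X,\tY,\sigma_A)$. Let $\nu$ be the conditional law of $\sigma$, with support $\Omega_1$. While $\Omega_t$ is nonempty, choose $\alpha_t:S_t\to V$ with $|S_t|$ as large as possible subject to
\[
\nu(\sigma\supseteq\alpha_t\mid\Omega_t)\ge\delta^{|S_t|}.
\]
The empty matching qualifies, so a choice exists. Let $\Pi_t$ be the set of extensions of $\alpha_t$ in $\Omega_t$, and put $\Omega_{t+1}=\Omega_t\setminus\Pi_t$. Define $S=S_t$ when $\sigma\in\Pi_t$. The $\alpha_t$ are distinct, so revealing $\sigma_S$ is the same as revealing $t$.

Maximality gives $\nu(\sigma(i)=j\mid\Pi_t)<\delta$ for $i\notin S_t$, which is (a). It also forces $A\subseteq S_t$, since $\sigma_A$ is constant under $\nu$. Finally $\nu(\Pi_t)\ge\delta^n\nu(\Omega_t)$ and
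\[
\sum_t\nu(\Pi_t)\log\frac1{\nu(\Omega_t)}\le\int_0^1\log\frac1u\,du=1 .
\]
So the index $t$ has entropy at most $n\log(1/\delta)+1$ under $\nu$, which gives (b).
\end{proof}

Write $\cD=\cD(X\mid\tY)$, and note that $0\le\cD-I(X;\tY)\le\kappa\le\Delta$. It suffices to prove that for every random set $A$,
\begin{equation}\label{eq:goal}
\cD-C\Delta\ \le\ H(\sigma_A\mid X,\tY)+\e\max_{S\supseteq A}F(S)\ \le\ \cD+2n\log2 .
\end{equation}
Indeed, $A=\emptyset$ gives part i, and subtracting this case from the general one gives part ii. Both inequalities use the following identity, valid for any random variable $B$:
\begin{equation}\label{eq:genie}
\cD=\cD(X\mid\tY,B)-H(B\mid\tY)+H(B\mid X,\tY).
\end{equation}

\medskip\noindent\emph{The right inequality in \eqref{eq:goal}.}
Let $S$ maximize $F$ among the supersets of $A$, and take $B=\sigma_S$. The function $x\mapsto p(x)\prod_{e\subseteq S}\ell_e(x_e,\tY_{\sigma(e)})$ is a probability distribution determined by $(\tY,B)$. Gibbs' inequality therefore gives $\cD(X\mid\tY,B)\ge\e\,\imath(S)$. By \eqref{eq:genie} and Lemma \ref{lem:cost}a,
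\[
\cD\ge\e F(S)-n\log2+H(\sigma_S\mid X,\tY).
\]
It remains to note that $H(\sigma_A\mid X,\tY)\le H(\sigma_S\mid X,\tY)+n\log2$.

\medskip\noindent\emph{The left inequality in \eqref{eq:goal}.}
Put
\[
\eps=\frac1{34}\Big(\frac{n+\kappa}{n+\kappa+H(\sigma)}\Big)^{1/3},
\]
and take $S$ and $B$ from Lemma \ref{lem:partition} with $\delta=\eps^3/2$. Conditioning on $B$ makes the edges more dependent, but not by much. Given $\sigma$, the variable $B$ is determined by the nested pair $(A,S)$, so
\[
\kappa':=\e D(P_{X,Y|\sigma,B}\|\sP)=\kappa+I(B;X,Y\mid\sigma)\le\kappa+n\log3 .
\]

Use the subscript ``in'' for the pairs contained in $S$ and ``out'' for the others. Let $\tY_{\rm out}$ be the restriction of $\tY$ to the pairs not contained in $\sigma(S)$. Given $B$, knowing $\tY$ is the same as knowing $(Y_{\rm in},\tY_{\rm out})$. With $B^+=(B,X_{\rm in},Y_{\rm in})$, the chain rule gives
\begin{equation}\label{eq:inout}
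\cD(X\mid\tY,B)=\cD(X_{\rm in}\mid\tY,B)+\cD(X_{\rm out}\mid\tY_{\rm out},B^+).
\end{equation}
The first term is at most
\[
\cD(X_{\rm in}\mid Y,\sigma,B)=\e\,\imath(S)+\e D\big(P_{X_{\rm in}|Y,\sigma,B}\|\sP_{X_{\rm in}|Y}\big)\le\e\,\imath(S)+\kappa' .
\]

For the second term, condition on $B^+$, and let $\phi$ be the bijection that $\sigma$ induces on the outer pairs. The variables $(X_{\rm out},\tY_{\rm out},B^+)$ and $(X,\tY,B)$ determine each other. Each outer pair has an endpoint outside $S$, and a given image of the pair leaves two possible images for that endpoint. So Lemma \ref{lem:partition}a gives hypothesis \eqref{eq:spread}, and Theorem \ref{thm:spread} applies under each conditional law. We have $H(\phi\mid B^+)\le H(\sigma)$. By convexity and the chain rule,
\[
\e D\big(P_{X_{\rm out},Y_{\rm out}|\phi,B^+}\|\sP_{\rm out}\big)\le\e D\big(P_{X_{\rm out},Y_{\rm out}|\sigma,B^+}\|\sP_{\rm out}\big)\le\kappa' .
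\]
Averaging over $B^+$, the second term of \eqref{eq:inout} is at most $34\eps H(\sigma)+18\kappa'/\eps^2$.

Finally, $H(B\mid\tY)\ge H(\sigma_S\mid\tY)\ge\e h(S)$ by Lemma \ref{lem:cost}a. Inserting these bounds and Lemma \ref{lem:partition}b in \eqref{eq:genie} gives
\[
\cD\le\e F(S)+H(\sigma_A\mid X,\tY)+34\eps H(\sigma)+\frac{19\kappa'}{\eps^2}+n\log\frac2{\eps^3}+1 .
\]
By the choice of $\eps$, each of the last four terms is $O(\Delta)$. Since $S\supseteq A$, this proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem \ref{thm:match}}\label{A:match}

For $\alpha:S\to V$, put $\pi=\sigma^{-1}\circ\alpha$, so that $\tY_{\alpha(e)}=Y_{\pi(e)}$. The fixed points of $\pi$ form the set $T$ on which $\alpha$ is correct. The arcs $e\to\pi(e)$, for $e\subseteq S$, form disjoint directed paths and cycles on $\binom V2$. We write $\e_\sP$ for expectation under $\sP$ with $\sigma$ held fixed.

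\begin{proof}[Proof of part i.]
Let
\[
Z=\sum_\alpha e^{\,c(\sigma_T)-c(\alpha)}\prod_{e\subseteq S,\ e\not\subseteq T}\ell_e(X_e,Y_{\pi(e)}).
\]
The term indexed by $\alpha$ equals $\exp(\score(\alpha)-F(T))$. Hence $\max_SF(S)\le\score(\hat\alpha)\le F(\widehat T)+\log Z$, and the deficit is at most $\e\log Z$.

Write $\bar q_e=q_e(1)$. For binary variables, $\ell_e-1$ is $\rho_e$ times the product of the two standardized variables. It follows that
\[
\e_\sP\big[\ell_e(X_e,Y_{\pi(e)})\mid Y\big]=1+\gamma_e,\qquad
\gamma_e=\rho_e^2\,\frac{(Y_e-\bar q_e)(Y_{\pi(e)}-\bar q_e)}{\bar q_e(1-\bar q_e)} .
\]
At most $n/2$ pairs $e\not\subseteq T$ have $\pi(e)=e$, and for these $1+\gamma_e\le1/\eta$. Let $\Gamma_\alpha$ be the sum of $\gamma_e$ over the $e\subseteq S$ with $\pi(e)\ne e$, and let $\Gamma=\max_\alpha\Gamma_\alpha$. For each of the $3^n$ choices of $T\subseteq S$, the weights $e^{c(\sigma_T)-c(\alpha)}$ sum to at most $1$. They depend only on $(Y,\sigma)$. Thus $\e_\sP[Z\mid Y]\le3^n\eta^{-n/2}e^\Gamma$. Applying \eqref{eq:dv} conditionally on $(Y,\sigma)$ gives
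\begin{equation}\label{eq:logZ}
\e\log Z\le\kappa+n\log3+\frac n2\log\frac1\eta+\e\,\Gamma .
\end{equation}

Under $\sP$, each term of $\Gamma_\alpha$ is centered and bounded in absolute value by $\rho_e^2/\eta$. Color the arcs with three colors so that arcs of one color have no endpoint in common. Terms of one color are then independent. By the inequalities of H\"older and Hoeffding,
\[
\log\e_\sP\,e^{t\Gamma_\alpha}\le\frac{3t^2}{2\eta^2}\sum_e\rho_e^4 .
\]
There are at most $(n+1)^n$ partial matchings. So \eqref{eq:dv} gives, for all $t>0$,
\[
t\,\e\,\Gamma\le\kappa+n\log(n+1)+\frac{3t^2}{2\eta^2}\sum_e\rho_e^4 .
\]
Optimizing over $t$ and substituting in \eqref{eq:logZ} completes the proof.
\end{proof}

\begin{proof}[Proof of part ii.]
We discount a cycle of length $k$ by the factor $1-1/k$, as is done for Erd\H os--R\'enyi graphs in \cite{DD}. For $i\in S$, let $k(i)$ be the length of the cycle of $\pi$ through $i$, with $k(i)=\infty$ if the orbit of $i$ leaves $S$. Put $k(e)=\max_{i\in e}k(i)$ and $T_k=\{i\in S:k(i)\le k\}$, so that $T_1=T$. Define
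\[
Z_\alpha=\prod_{e\subseteq S}\ell_e(X_e,Y_{\pi(e)})^{1-1/k(e)}\prod_{i\in S}n_i^{-(1-1/k(i))},\qquad 0^0=1 .
\]
Since $\sum_{k<m}\frac1{k(k+1)}=1-\frac1m$, every $\alpha$ of finite score satisfies
\[
\log Z_\alpha=\sum_{k\ge1}\frac{\score_1(\alpha)-\score_1(\alpha|_{T_k})}{k(k+1)} .
\]
For the maximizer $\hat\alpha$, every term is nonnegative. Keeping only $k=1$, and writing $F_1(S)=\score_1(\sigma_S)$, we get
\begin{equation}\label{eq:layers}
\max_SF_1(S)-F_1(\widehat T)\le2\log Z_{\hat\alpha}\le2\log\sum_\alpha Z_\alpha .
\end{equation}

We bound $\e_\sP Z_\alpha$. Different paths and cycles of arcs involve independent variables, and $k(e)$ is constant on the arcs of each. There are three cases.
\begin{itemize}
\item On a path $e_1\to\dots\to e_{L+1}$, the exponent is $1$. The product $\prod_t\ell_{e_t}(X_{e_t},Y_{e_{t+1}})$ has mean at most $1$: integrate out $X_{e_1},X_{e_2},\dots$ in turn, using $\sum_xp_e(x)\ell_e(x,y)\le1$.
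\item On a cycle of length $L$ for which $\pi^L$ fixes both endpoints of $e$, we have $k(e)\le L$. The product raised to the power $1-1/L$ is the geometric mean of the $L$ path products obtained by deleting one arc. Its mean is at most $1$ by H\"older's inequality. By Jensen's inequality the same holds for the exponent $1-1/k(e)$.
\item On any other cycle, $\pi^L$ exchanges the endpoints of $e$. They are then antipodal on an even cycle of $\pi$, so there are at most $n/2$ such pairs in total. The mean of the full product is the trace of a product of the $2\times2$ matrices $M_e(y,y')=\sum_x\sP_e(x,y)\ell_e(x,y')$. These are nonnegative with column sums at most $1$, so the trace is at most $2$. By Jensen's inequality, the bound $2$ holds for every exponent in $[0,1]$.
\end{itemize}
Let $N$ consist of the least vertex of each cycle of $\pi$. Each cycle lies in one class, so the three cases give
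\[
\e_\sP Z_\alpha\le2^{n/2}\prod_{i\in S\setminus N}n_i^{-1}.
\]
The map $\pi$ is determined by $S$, $N$ and its restriction to $S\setminus N$. For given $S$ and $N$ there are at most $\prod_{i\in S\setminus N}n_i$ such restrictions. Hence $\e_\sP\sum_\alpha Z_\alpha\le2^{n/2}3^n$. By \eqref{eq:dv}, the left side of \eqref{eq:layers} has mean at most $2\kappa+3n$. Finally, Lemma \ref{lem:cost}b,c with $Z$ constant gives $\|F-F_1\|\le I(\sigma;\tY)+O(n)$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:sbm}, \ref{cor:latent} and \ref{cor:sparse}}\label{A:models}

In the two dense models, let $\sP$ be the law of $(X,Y)$. The edge probabilities are bounded away from $0$ and $1$. For $\lambda=O(1)$, the variables $\log\ell_e(X_e,Y_e)$ are independent, are $O(\rho)$, and have mean $\rho^2/2+O(\rho^3)$. Hoeffding's inequality and a union bound over the $2^n$ sets give
\begin{equation}\label{eq:dense}
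\e\max_S\Big|\imath(S)-\lambda\frac{|S|^2}n\log n\Big|=O(n\sqrt{\log n}).
\end{equation}
If also $\kappa=O(n)$, the deficit in Theorem \ref{thm:match}i is $O(n)$.

\begin{proof}[Proof of Corollary \ref{cor:sbm}.]
Part i follows from Theorem \ref{thm:main}, \eqref{eq:dense}, and Lemma \ref{lem:cost}b,d with $Z$ constant.

For part iii, note that $\kappa=I(\sigma;X,Y)\le H(U)\le n\log2$. By Lemma \ref{lem:cost}d, $I(\sigma;\tY\mid U)\le I(\sigma;\tY)+H(U)=O(n)$. So Lemma \ref{lem:cost}b,c with $Z=U$ lets us replace $h(S)$ by $|S\setminus U|\log n$ at a cost $O(n)$. We may replace $\theta$ by $|U|/n$. Put $u=|S\cap U|/n$ and $v=|S\setminus U|/n$. Then $\|F-F_0\|=O(n\sqrt{\log n})$, where
\[
\frac{F_0(S)}{n\log n}=\lambda(u+v)^2-v\ \le\ \lambda\theta^2-\lambda\theta(\theta-u)+v\big(\lambda(1+\theta)-1\big).
\]
The inequality uses $u\le\theta$ and $v\le1-\theta$, and it is an equality at $S=U$ and $S=V$. This gives the formula for $I(X;\tY)$.

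Let $S^*=U$ if $\lambda<1/(1+\theta)$, and $S^*=V$ if $\lambda>1/(1+\theta)$. The same inequality gives $F_0(S^*)-F_0(S)\ge c_1|S\triangle S^*|\log n$ for a constant $c_1>0$. Hence every near-optimal $S$ has $\e|S\triangle S^*|=o(n)$. The correct set $A$ of an estimator that is told $U$ has $H(\sigma_A\mid X,\tY)\le2n\log2$. By Theorem \ref{thm:main} it lies in a near-optimal set, which proves the negative claim. Theorem \ref{thm:match}i proves the positive claim.

For part ii, we may pass to a subsequence on which $\lambda$ converges in $[0,\infty]$. For bounded $\lambda$ we have $I(X;Y)=(1+o(1))\lambda n\log n$, and part i gives
\[
I(X;\tY)=(\lambda-1)_+\,n\log n+O(n\log^{2/3}n).
\]
This settles a finite positive limit. If $\lambda\to\infty$, the loss is $I(X;\sigma\mid\tY)\le n\log n$, while $I(X;Y)=\Omega(n^2\rho^2)$ by Pinsker's inequality. So the ratio tends to $0$.

Suppose $\lambda\to0$. Let $(X^0,Y)$ be the model with $\lambda=1$. We obtain $X$ from $X^0$ by keeping each entry with probability $\sqrt\lambda$ and otherwise resampling it from $p_e$. This multiplies the deviation of any conditional law from $p_e$ by $\sqrt\lambda$. On two points, the relative entropy from $p_e$ is comparable to the squared deviation, by Pinsker's inequality and the $\chi^2$ bound. Hence
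\[
I(X;\tY)\le\sum_eI(X_e;\tY,X^0_{<e})\le O(\lambda)\sum_eI(X^0_e;\tY,X^0_{<e})=O(\lambda)\,I(X^0;\tY).
\]
The right side is $O(\lambda n\log^{2/3}n)=o(I(X;Y))$, so the ratio tends to $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:latent}.]
Split $V$ into $\lceil\sqrt n\,\rceil$ intervals of nearly equal size. Let $Z_j$ be the index of the interval containing $\sigma^{-1}(j)$, and let $Z=(Z_j)_j$. The degree of $j$ in $\tY$ differs from $n\,d(\sigma^{-1}(j)/n)$ by $O(\sqrt n)$ in mean. Inverting $d$ gives an integer estimate $\widehat Z_j$ with $\e|Z_j-\widehat Z_j|=O(1)$. An integer variable with bounded first moment has bounded entropy, so $H(Z\mid\tY)=O(n)$.

The edge probabilities vary by $O(n^{-1/2})$ on each pair of intervals. Compare the law of $\tY$ given $\sigma$ with a blockmodel that uses one representative probability for each pair of intervals. This blockmodel is determined by $Z$, so $I(\sigma;\tY\mid Z)\le\binom n2O(1/n)=O(n)$.

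By Lemma \ref{lem:cost}b,c and \eqref{eq:dense}, we may replace $F(S)$ by $(\lambda v^2-v/2)\,n\log n$, where $v=|S|/n$. We have $\lambda v^2-v/2\le(\lambda-\frac12)v$, with equality at $v=0$ and $v=1$. The proof now concludes as for Corollary \ref{cor:sbm}iii.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sparse}.]
Let $\sP$ be given by the same subsampling applied to an Erd\H os--R\'enyi$(n,1/n)$ graph. By data processing,
\[
\kappa\le-H(G)+m\log n+\binom n2\log\frac n{n-1}=O(n).
\]
Here $\log\ell_e(1,1)=\log n$ and $\log\ell_e(0,0)=O(1/n)$. The other two values are $O(1)$ if $s<1$, and do not occur if $s=1$. Let $m(S)$ be the number of edges of $X\cap Y$ inside $S$. By Lemma \ref{lem:cost}b,c,d, we may replace $F(S)$ by $(m(S)-|S|)\log n$ at a cost $O(n)$.

The function $m(S)-|S|$ is additive over components. It does not decrease when we add to $S$ a vertex adjacent to $S$. So the best nonempty subset of a component $Q$ has value $|E(Q)|-|V(Q)|$. This is $-1$ for a tree and nonnegative otherwise. Both formulas follow from Theorem \ref{thm:main}.

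The number of simple graphs with degrees $d_i$ is $(2m-1)!!/\prod_id_i!$ times the probability that the configuration model is simple. Janson \cite{Jan} proved that this probability is bounded away from zero for large $n$ if $\sum_id_i\to\infty$ and $\sum_id_i^2=O(\sum_id_i)$. Since $\log\prod_id_i!\le\sum_id_i^2$, we get $H(G)\ge m\log n-O(n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}\label{A:robust}

Put $\eps=\omega^{1/3}$. Let $R\subseteq V$ contain each vertex independently with probability $\eps$, independently of everything else. Form $\tY^R$ by setting to a fixed symbol all entries of $\tY$ at pairs that meet $R$. Replacing $\tY$ by $\tY^R$ changes each of the two expectations by at most $\eps n$.

Let $X^{(k)}$ equal $X$ on the pairs inside $[k]$ and $X'$ elsewhere, and put
\[
g_k=g(X^{(k)},\tY^R)-g(X^{(k-1)},\tY^R),\qquad |g_k|\le1 .
\]
Given $(\sigma,R)$ with $\sigma(k)\in R$, the graph $\tY^R$ involves no $Y_e$ with $k\in e$. The two arguments of $g$ then have the same law. So $\e[g_k\one\{\sigma(k)\in R\}]=0$. Now $g_k$ is a function of $(X,X',\tY,R)$. With $w_{kj}=\p(\sigma(k)=j\mid X,\tY)$, conditioning on these variables and applying the Cauchy--Schwarz inequality gives
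\[
|\e g_k|=\Big|\e\Big[g_k\sum_jw_{kj}\Big(1-\frac{\one\{j\in R\}}\eps\Big)\Big]\Big|\le\Big(\frac1\eps\,\e\sum_jw_{kj}^2\Big)^{1/2}.
\]
The sum $\sum_{k,j}\e\,w_{kj}^2$ is the expected number of vertices matched correctly by a sample from the posterior, so it is at most $\omega n$. Hence $\sum_k|\e g_k|\le n\sqrt{\omega/\eps}=\eps n$. The $g_k$ telescope, and the total difference is at most $3\eps n$.\qed

\end{document}
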